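# THE COMPLEXITY OF INFERRING A MOST LIKELY REGULAR EXPRESSION FROM POSITIVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Angluin [1976] defined the "most likely" regular expression for a sample of binary strings and proved that finding one is NP-hard when negative examples are given. She left open the case of positive examples alone. We show that this case is hard to solve exactly, but far easier to approximate.

The cost of an expression is the negative logarithm of its prior probability times the likelihood of the sample. We give a deterministic polynomial-time algorithm which, for every positive sample of size $n$, finds an expression of cost $O(\log n)$ times the minimum. Nothing is assumed about the origin of the sample, which may contain repeated strings. For every fixed $\epsilon>0$, it is NP-hard to come within an additive $n^{1-\epsilon}$ of the minimum. When negative examples are admitted, even a factor of $n^{1/4-\epsilon}$ is NP-hard.

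The method also applies to probabilistic automata with hidden states over the binary alphabet. Given a sample and $m$, we find in polynomial time an automaton with $O(m)$ states whose negative log-likelihood is $O(\log n)$ times that of the best $m$-state automaton, with no additive term.

## CHAPTER 1. Introductory

### 1.1 Introduction and the Basic Definition

The shortest description consistent with a set of positive examples is of little use, since it usually admits every string. Horning [1969] addressed this by letting descriptions generate strings at random and choosing one of greatest posterior probability. Angluin [1976, Section 3.5] studied the resulting problem for regular expressions. Her hardness proof depends on negative examples, which the probabilistic approach was meant to do without. She asked whether positive data might allow efficient constructive methods. We use her model unchanged.

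**Definition:** The *expressions* are $0$, $1$, $\Lambda$, and $EF$, $(E\vee F)$, $(E)^*$ for expressions $E,F$. The length $|E|$ counts all symbols, including parentheses. The prior probability of $E$ is $8^{-(|E|+1)}$.

A *trace* of $E$ emits a string from left to right. At a union it tosses a fair coin to choose a side. At $(F)^*$ it tosses a fair coin, and either leaves or traces $F$ and tosses again. By induction, a trace halts with probability 1. We write $P(s\mid E)$ for the probability that it emits $s$.

**Definition:** A *sample* is a sequence $S=\langle s_1,\dots,s_t\rangle$ of binary strings, repetitions allowed. Its *size* is $n=t+\sum|s_i|$, which we take to be at least 2. Logarithms are to base 2.

**The Basic Definition:** The *loss* and *cost* of $E$ on $S$ are
$$\operatorname{loss}(E)=\sum_{i=1}^t\log\frac1{P(s_i\mid E)},\qquad \operatorname{cost}(E)=3(|E|+1)+\operatorname{loss}(E).$$
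A *most likely* expression is one of minimum cost.

The cost is the number of bits needed to describe $E$ and then describe the sample strings with its help. For $S=\langle 01,\,0101,\,010101,\,01010101\rangle$, the expression $((0\vee1))^*$ costs $27+44$ bits, while $(01)^*$ costs $18+14$.

Our main result, Theorem 3, is that the minimum cost can be approached within a factor $O(\log n)$ in polynomial time. Chapter 2 cuts the sample into pieces of a short dictionary and applies this to probabilistic automata. Chapter 3 pastes the pieces into an expression. Chapter 4 shows that exact minimization is NP-hard, and that no comparable approximation is possible with negative examples unless $P=NP$.

### 1.2 Earlier Work

Searches for probable finite-state descriptions have generally been heuristic; see Stolcke and Omohundro [1994]. Provable algorithms, such as that of Hsu, Kakade and Zhang [2012], assume that the data come from a well-conditioned source. We know of no earlier polynomial-time algorithm with a logarithmic worst-case ratio for the cost above.

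Abe and Warmuth [1992] proved maximum-likelihood training of automata hard when the alphabet is part of the input. Bordais and Neider [2025] proved NP-completeness for a counting criterion on deterministic automata and positive examples. Pitt and Warmuth [1993] proved that the smallest description consistent with positive and negative examples is hard to approximate.

That a dictionary can compete with finite-state models is an idea of Ziv and Lempel [1978]. Their guarantee is asymptotic, for a fixed model and growing data. Here the competing model may grow with the sample, and the cost may be much smaller than $n$. Coding by pointers into a separate text is the external macro scheme of Storer and Szymanski [1982]. We also use the synchronizing sets of Kempa and Kociumaka [2019] and, in Chapter 4, a set system of Jiang and Ravikumar [1993].

## CHAPTER 2. Cutting a Sample into Frequent Pieces

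### 2.1 Introduction and Example

We show that if some $m$-state machine has loss $L$, then the sample can be cut efficiently into $O(m+L+t)$ parts, drawn from a dictionary whose size is of the same order.

There are two difficulties. First, we cannot argue from a most probable trace. A concatenation of $k$ copies of $(0\vee0)$ emits $0^k$ with certainty, although each trace has probability $2^{-k}$. Second, our algorithm works at about $\log n$ different lengths, and it cannot afford to pay $m+L$ at each of them.

### 2.2 Definitions, Notation

**Definition:** A *machine* with $m$ states consists of a row vector $e$, two $m\times m$ matrices $M_0,M_1$, and a column vector $f$, all nonnegative, with $e\mathbf 1\le1$ and $(M_0+M_1)\mathbf 1+f\le\mathbf 1$. For a word $w$, let $M_w$ be the corresponding product of matrices. The machine generates $s$ with probability $P(s)=eM_sf$, and its loss is defined as before. We write $\beta_q(w)=(M_w\mathbf 1)_q$ for the probability that the output from state $q$ begins with $w$.

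An expression $E$ gives a machine with at most $|E|+1$ states and the same distribution: the state records which occurrence of a letter was emitted last, if any. The matrices are found by solving rational linear systems, so costs can be compared in polynomial time.

**Remark 1:** If $P(s)>1/\lambda$, then $|s|<\lambda m$. Indeed, each of the $|s|+1$ suffixes $v$ of $s$ has $(M_vf)_q>1/\lambda$ for some $q$, and one state can do this for fewer than $\lambda$ words.

A nonempty word is *primitive* if it is not a power of a shorter word. We write $u^\infty$ for $uuu\cdots$. The theorem of Fine and Wilf [1965] gives:

**Remark 2:** If $u,v$ are primitive and are not rotations of each other, then every common substring of $u^\infty$ and $v^\infty$ is shorter than $|u|+|v|$.

A *position* is an occurrence of a letter in the sample. An *interval* is a set of consecutive positions in one $s_i$.

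**Definition:** An *anchor* is a function $g:\mathbb Z\to\{0,1\}$. An *$(a,z)$-chart* of $S$ partitions the positions into at most $z$ intervals, called *segments*, and assigns an anchor $g_i$ to each position $i$, so that:

1. at most $a$ distinct anchors are used;
2. whenever $i+d$ lies in the segment of $i$, the letter at $i+d$ is $g_i(d)$.

For example, a sample made of $z$ substrings of one word $X$ has an $(|X|,z)$-chart. Its anchors are the shifts of $X$, padded with zeros.

### 2.3 Every Machine Yields a Chart

**Lemma 1:** Let $\lambda\ge2$ be an integer. If an $m$-state machine has finite loss $L$ on $S$, then $S$ has a $(\lambda^2m,\ t+4L/\log\lambda)$-chart.

**Proof:** Delete the states that lie on no generating path. The vector of expected numbers of visits, $\mu=\sum_{j\ge0}e(M_0+M_1)^j$, is then finite and positive. It satisfies
$$e\le\mu,\qquad \mu(M_0+M_1)\le\mu,\qquad \mu f\le1.$$
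Put $\alpha_q(u)=(\mu M_u)_q/\mu_q$. Then $\alpha_q(\Lambda)=\beta_q(\Lambda)=1$, and
$$\alpha_q(0u)+\alpha_q(1u)\le\alpha_q(u),\qquad \beta_q(v0)+\beta_q(v1)\le\beta_q(v).\tag{1}$$

Give column vectors the norm $\|y\|^2=\sum_q\mu_qy_q^2$, and let $\rho(w)$ be the operator norm of $M_w$. Two applications of the Cauchy–Schwarz inequality, as in Schur's test, give
$$\|M_uM_vy\|^2\le\sum_q\mu_q\alpha_q(u)\,(M_vy)_q^2\le\sum_q\mu_q\alpha_q(u)\beta_q(v)\sum_rM_v(q,r)\,y_r^2 .$$
Since $\mu M_v\le\mu$, it follows that
$$\rho(uv)^2\le\max_q\ \alpha_q(u)\beta_q(v)\le1.\tag{2}$$
Also $(ey)^2\le\sum_q e_qy_q^2\le\|y\|^2$ and $\|f\|^2\le\mu f\le1$. Hence $P(s)\le\rho(s)$.

Call $w$ *heavy* if $\rho(w)^2>1/\lambda$, and *light* otherwise. By (1), a set of words with $\beta_q>1/\lambda$, none a prefix of another, has at most $\lambda-1$ members. All words with $\beta_q>1/\lambda$ are therefore prefixes of some $\lambda-1$ right-infinite strings. Likewise, all words with $\alpha_q>1/\lambda$ are suffixes of some $\lambda-1$ left-infinite strings.

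For each $q$, join each of the left strings to each of the right strings, the latter starting at coordinate 0. This gives at most $(\lambda-1)^2m$ anchors. Inequality (2) holds for every factorization, so each position of a heavy word has an anchor agreeing with the whole word. Add the two constant anchors to serve segments of one letter. The total is at most $\lambda^2m$.

From each sample string $s$, repeatedly remove the shortest light prefix until a heavy word remains. If $k$ prefixes are removed, then $P(s)\le\rho(s)\le\lambda^{-k/2}$, because $\rho$ is submultiplicative. Each removed prefix is a heavy word followed by one letter. Thus $s$ needs at most
$$2k+1\le1+\frac{4\log(1/P(s))}{\log\lambda}$$
segments. Sum over the sample. □

### 2.4 Finding the Pieces in Polynomial Time

The following algorithm is given neither a machine nor a chart. It has a rational parameter $\kappa>0$. Occurrences of a word are counted even when they overlap.

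**Algorithm A:**

```
begin
  K ← {Λ, 0, 1};  mark every position uncovered;
  for ℓ = 2^⌈log n⌉, ..., 4, 2, 1 do
    begin
      F ← {w : |w| ≥ ℓ and w has at least κ|w|
               wholly uncovered occurrences};
      add to K all substrings of words of F;
      while some uncovered interval of length ≥ ℓ spells a word of K do
        choose a longest such interval, call it a piece, and cover it;
    end
end.
```

The sample has at most $n^2$ substrings, so the running time is polynomial. The last round covers all remaining positions.

Let $U_\ell$ be the set of positions uncovered at the start of round $\ell$. Let $F_\ell$ and $K_\ell$ be the values of $F$ and $K$ during the "while" loop of that round.

Every word of $F_\ell$ and every piece of round $\ell$ is shorter than $2\ell$. This is clear in the first round. In a later round, no word of $K_{2\ell}$ of length at least $2\ell$ occurs in $U_\ell$. A word of $F_\ell$ of that length would occur in $U_\ell$ and belong to $F_{2\ell}$. So there is no such word, and consequently no such piece.

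**Lemma 2:** If $S$ has an $(a,z)$-chart, then Algorithm A makes $Y\le48\kappa a+6z$ pieces.

**Proof:** Call a piece *inner* if it lies within one segment. At most $z$ pieces are not inner.

The right end of an inner piece $J$ is *open* if the next position lies in the same segment and was uncovered when $J$ was chosen. In that case let $J^+$ be $J$ together with this position. If $J$ was chosen in round $\ell$, then, since it was longest,
$$\text{the word spelled by }J^+\text{ is not in }K_\ell.\tag{3}$$
The *tail* of this end is the longest interval that starts just after $J$ and lies both in the segment and in $U_\ell$. The end is *settled* if its tail spells a word of $K_\ell$, and *unsettled* otherwise. Make the symmetric definitions for left ends.

A boundary between two inner pieces of one segment is an open end of the piece chosen first. Hence
$$Y\le2z+(\text{number of open ends}).\tag{4}$$

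**Claim 1:** There are at most $12\kappa a$ unsettled right ends, and likewise for left ends.

Let $J$, chosen in round $\ell$, have an unsettled right end. At least $\ell/2$ of its positions are at distance at least $\lfloor\ell/4\rfloor$ from both its first and its last position. Each such position $i$ pays $2/\ell$ to its anchor $g_i$, so $J$ pays at least 1. It suffices to show that a fixed anchor $g$ receives at most $12\kappa$. Write $g[x,y]$ for the word $g(x)\cdots g(y)$.

First, $g$ is paid in at most three rounds. Suppose it is paid by $J$ in round $\ell$ and by $J'$ in round $\ell'\le\ell/8$. The interval $J'^+$ has length at most $2\ell'\le\ell/4$, so it spells a substring of $g[-\ell/4,\ell/4]$. This word occurs in $J$, so it belongs to $K_\ell\subseteq K_{\ell'}$. That contradicts (3) for $J'$.

Now fix a round $\ell$, and let $i_1,\dots,i_r$ be the positions paying $g$ in it. Let the piece containing $i_k$ be $[i_k-x_k,\ i_k+y_k]$, and let its tail end at $i_k+c_k$. Put $y=\max_k y_k$. The word $g[0,y]$ occurs in one of these pieces, so it is in $K_\ell$. The $k$-th tail spells $g[y_k+1,c_k]$, which is not in $K_\ell$. Therefore $c_k>y$ for every $k$.

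Choose $j$ with $x_j$ least. For every $k$, the word $g[-x_j,\,y_j+1]$ occurs around $i_k$, inside the $k$-th piece and its tail. It thus has $r$ occurrences in $U_\ell$. Its length is between $\ell$ and $2\ell$, and by (3) it is not in $F_\ell$. So $r<2\kappa\ell$, and $g$ receives at most $4\kappa$ in this round. This proves Claim 1.

**Claim 2:** There are at most $2z+12\kappa a$ settled right ends, and likewise for left ends.

Send each settled right end to the last position of its tail. This map is one-to-one. For suppose $J$ lies to the left of $J'$ and their tails end together. Then $J'^+$ lies in the tail of $J$, and $J'$ was chosen in the round of $J$ or later. Since the end of $J$ is settled, this contradicts (3) for $J'$.

Let $p$ be the image of the right end of $J$. Either $p$ ends a segment, or $p+1$ begins a piece $J_0$ of an earlier round. There are at most $z$ segment ends, and at most $z$ choices of a $J_0$ that is not inner.

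In the remaining case the left end of $J_0$ is open, and its tail contains $J^+$. By (3) for $J$, this left end is unsettled. Claim 1 allows at most $12\kappa a$ such pieces $J_0$. This proves Claim 2.

There are thus at most $48\kappa a+4z$ open ends, and (4) gives the lemma. □

### 2.5 A Short Dictionary for the Pieces

**Definition:** A *dictionary* is a word $X$ together with a set $\mathcal C$ of primitive words, no two of which are rotations of each other. Its *size* is $|X|+\sum_{u\in\mathcal C}|u|$. A *part* is a substring of $X$, or of $u^\infty$ for some $u\in\mathcal C$.

We need the following result of Kempa and Kociumaka [2019, Definition 3.1 and Proposition 8.10]. Given a string $T$ and a positive integer $\tau\le|T|/2$, one can construct deterministically, in linear time, a set $B_0\subseteq\{1,\dots,|T|-2\tau+1\}$ of size $O(|T|/\tau)$ such that:

1. whether $i\in B_0$ depends only on the word $T[i,\,i+2\tau-1]$;
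2. if $T[i,\,i+3\tau-2]$ has least period greater than $\tau/3$, then $B_0$ meets $[i,\,i+\tau-1]$.

**Lemma 3:** If Algorithm A makes $Y$ pieces, then in polynomial time we can find a dictionary of size $2+O(Y/\kappa)$ in which every word of $K$ is a product of at most two parts.

**Proof:** Begin with $X=01$. Substrings of a product of two parts are again such products. So it suffices to provide for each nonempty $F_\ell$ at a size of $O(Y_\ell/\kappa)$, where $Y_\ell$ is the number of pieces of round $\ell$.

Every occurrence in $U_\ell$ of a word of $F_\ell$ meets a piece of round $\ell$, or else the round would have continued. These occurrences therefore occupy at most $6\ell Y_\ell$ positions. Let $T$ consist of the letters at those positions, in order. Every word of $F_\ell$ occurs at least $\kappa\ell$ times in $T$.

We construct a set $B$ of $O(Y_\ell)$ positions of $T$. Say that $B$ *splits* $w$ as $w'w''$ if, in every occurrence of $w$ in $T$, the factor $w''$ starts at a position of $B$. If $\ell\le2$, take all positions of $T$; every word is then split.

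Otherwise let $\tau=\ell/4$ and $B=B_0\cup B_1$. Here $j\in B_1$ if, for some $p\le\tau/3$, the word $T[j-2\tau,\,j-1]$ has period $p$ but $T[j]\ne T[j-p]$. Members of $B_1$ are more than $\tau$ apart. Indeed, if $j<j'\le j+\tau$ had periods $p$ and $p'$, we would have
$$T[j]=T[j-p']=T[j-p'-p]=T[j-p].$$
Thus $|B|=O(|T|/\tau)=O(Y_\ell)$.

For $w\in F_\ell$, let $p$ be the least period of its first $3\tau-1$ letters. If $p>\tau/3$, then $B_0$ splits $w$. If $p\le\tau/3$ and $p$ is not a period of $w$, then $B_1$ splits $w$ at the first letter breaking the period.

Each remaining $w$ is a prefix of $u^\infty$, where $u$ is primitive and $|u|=p\le\tau/3$. Put $u$ in $\mathcal C$, unless a rotation is already there. Occurrences of $w$ start at least $p$ apart, and each of the first $p$ positions of an occurrence begins a substring of $u^\infty$ of length $\tau$. So at least $\kappa\ell|u|$ positions of $T$ begin such a substring. By Remark 2, these sets of positions are disjoint for different members of $\mathcal C$ added in this round. Their total length is thus at most $|T|/(\kappa\ell)\le6Y_\ell/\kappa$.

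Finally consider the split words. Among their right factors $w''$, keep those that are not proper prefixes of others. Each starts at $\kappa\ell$ or more positions of $B$, and no two start at the same position. There are at most $|B|/(\kappa\ell)$ of them, of total length at most $2|B|/\kappa$. Append them to $X$. Treat the left factors symmetrically, using suffixes. □

Lemmas 2 and 3 give:

**Theorem 1:** Given $S$ and $\kappa>0$, we can find in polynomial time a dictionary and a factorization of the sample strings into parts with the following property. If $S$ has an $(a,z)$-chart, $a\ge1$, then there are $O(\kappa a+z)$ parts and the dictionary has size $O(a+z/\kappa)$.

### 2.6 Finding a Machine of Small Loss

**Theorem 2:** Given a sample $S$ and integers $m\ge1$ and $2\le\lambda\le n$, we can find in polynomial time a machine with $O(\lambda^2m)$ states whose loss on $S$ is at most $O(\log n/\log\lambda)$ times that of every $m$-state machine. In particular, $O(m)$ states suffice for a factor $O(\log n)$.

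**Proof:** Fix an $m$-state machine of finite loss $L$. Let $D$ consist of the $\lambda$ most frequent distinct sample strings of length less than $\lambda m$, or all of them if there are fewer. Deleting all copies of these strings leaves a sample $S'$ of $t'$ strings.

Fewer than $\lambda$ strings have probability above $1/\lambda$, and by Remark 1 each is shorter than $\lambda m$. So $t'$ is at most the number of $i$ with $P(s_i)\le1/\lambda$, and therefore $t'\le L/\log\lambda$.

Suppose $t'\ge1$. By Lemma 1, $S'$ has an $(a,z_0)$-chart with $a=\lambda^2m$ and $z_0=\lfloor5L/\log\lambda\rfloor$. Run Algorithm A on $S'$ with $\kappa=z/a$ for $z=1,2,\dots$, stopping when $Y\le54z$. By Lemma 2 we stop with $z\le\min(z_0,n)$. Lemma 3 gives at most $108z$ parts and a dictionary of size $N=O(a)$. By its construction, $N$ is also polynomial in $n$.

Write $X$ and each $u\in\mathcal C$ around separate circles. Let $M'$ have one state for each letter, and start in a uniformly chosen state. At each step it does one of three things:

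- with probability $1-1/n$, it emits the current letter and advances around the circle;
- with probability $1/(2n)$, it emits that letter and jumps to a uniformly chosen state;
- with probability $1/(2n)$, it halts.

A string $s$ of $k$ parts has probability at least $(2nN)^{-(k+1)}(1-1/n)^{|s|}$. The loss of $M'$ on $S'$ is therefore $O((z+t')\log n)=O(L\log n/\log\lambda)$.

The final machine chooses each $s\in D$ with its relative frequency in $S$, and emits it along a chain of at most $\lambda m$ states. With probability $t'/t$ it runs $M'$ instead. The total loss from this first choice is at most $t$ times the entropy of the empirical distribution of $S$. By Gibbs' inequality, that is at most $L$. □

## CHAPTER 3. Pasting the Pieces into a Regular Expression

### 3.1 Introduction

An expression cannot jump into the middle of a word, and all its coins are fair. We first build expressions that generate substrings and powers cheaply. They generate many other strings as well, which positive data permit. Long powers carry an extra cost, and we then show that every competing expression must pay for them too.

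### 3.2 Expressions for Substrings and Powers

For a letter $c$, let $\operatorname{Sub}(c)=(c\vee\Lambda)$. For a longer word $w$, with halves $w'$ and $w''$ as equal as possible, let
$$\operatorname{Sub}(w)=\big((w\vee\Lambda)\vee\operatorname{Sub}(w')\operatorname{Sub}(w'')\big).$$

**Lemma 4:** If $|w|\le2^d$, then $\operatorname{Sub}(w)$ has length $O((d+1)|w|)$ and generates each substring of $w$ with probability at least $64^{-d}/2$.

**Proof:** Each level of the recursion contributes $O(|w|)$ symbols. Both $w$ and $\Lambda$ have probability at least $1/4$.

A prefix of $w$ is either a prefix of $w'$ followed by $\Lambda$, or $w'$ followed by a prefix of $w''$. By induction it has probability at least $8^{-d}/2$, and the same holds for suffixes.

A substring meeting both halves is a suffix followed by a prefix, so it has probability at least $\frac12(8^{-(d-1)}/2)^2$. A substring within one half has, by induction, probability at least $\frac18\cdot64^{-(d-1)}/2$. Both quantities exceed $64^{-d}/2$. □

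For a nonempty word $u$ and an integer $h\ge|u|$, put $j=\lceil h/|u|\rceil$. Let $\operatorname{Pow}(u,h)$ be the word $u^j$ enclosed in $h$ nested stars, followed by a factor $(u^{2^i}\vee\Lambda)$ for each $i\ge0$ with $2^i\le j$.

**Lemma 5:** $\operatorname{Pow}(u,h)$ has length $O(h)$. Its loss on any power $w$ of $u$ is at most $O(\log 2h)+2|w|/h^2$.

**Proof:** The length bound follows from $h\le|u^j|<2h$.

The number of copies of $u^j$ emitted by the nested stars has generating function $\phi_h$, where $\phi_0(x)=x$ and $\phi_{i+1}=1/(2-\phi_i)$. By induction,
$$\phi_h(x)=\frac{h-(h-1)x}{h+1-hx}.$$
Its constant term is $h/(h+1)$, and the coefficient of $x^k$ for $k\ge1$ is $h^{k-1}/(h+1)^{k+1}$. So $k$ copies cost at most $2\log(h+1)+2k/h$ bits.

Write $w=(u^j)^ku^r$ with $r<j$. Then $k\le|w|/h$, and the remaining factors emit $u^r$ with probability at least $1/(2j)\ge1/(2h)$. □

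### 3.3 Long Powers are Costly for Every Expression

**Lemma 6:** Let $E$ be an expression. Let $\mathcal C$ be a set of primitive words of length at most $n$, no two of which are rotations of each other. There are integers $0\le m_u\le|E|$ for $u\in\mathcal C$, with $\sum_u m_u\le(1+\log n)|E|$, having the following property. At any point in a trace of $E$, whatever has happened so far, the probability that the next
$$N_u=2m_u^2+3|u|$$
letters form a prescribed substring of $u^\infty$ is at most $3/4$.

**Proof:** A *site* is an occurrence of $0$, $1$ or $*$ in $E$. A trace *visits* a letter when about to emit it, and visits a star when about to toss its coin. The future of the trace depends only on the site.

A site is *devoted* to $u$ if, for some rotation $\tilde u$ of $u$, the output from that site begins with $\tilde u^3$ with probability greater than $1/2$. Let $m_u$ count the sites devoted to $u$.

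Suppose a site is devoted to distinct $u,v\in\mathcal C$, with $|u|\le|v|$. Then $\tilde u^3$ is a prefix of $\tilde v^3$, and Remark 2 gives $|v|>2|u|$. So each site is devoted to at most $1+\log n$ words, which bounds $\sum_u m_u$.

Fix $u$. Say that the trace *escapes* when it halts or visits a site not devoted to $u$.

**Claim:** From a devoted letter $x$, the trace escapes before returning to $x$ with probability at least $1/m_u$.

Let $G$ be a subexpression containing $x$. Let $a(G)$ be the probability that a fresh trace of $G$ visits $x$. Let $b(G)$ be the probability that a trace now at $x$ completes $G$ without returning to $x$. If $h$ stars of $G$ enclose $x$, we show that
$$a(G)\le\frac1{h+1}\le b(G).$$
This holds for $G=x$. Union and concatenation do not increase $a$ and do not change $b$. A star replaces $a$ and $b$ by $a'$ and $b'$, where $a'=\frac12(a+(1-a)a')$ and $b'=b(1-a')$. Hence
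$$a'=\frac a{1+a}\le\frac1{h+2},\qquad b'\ge\frac1{h+1}\cdot\frac{h+1}{h+2}=\frac1{h+2}.$$

Take the largest $G$ in which all stars enclosing $x$ are devoted. Then $h+1\le m_u$. On completing $G$, the trace halts or visits a star that is not devoted. This proves the Claim.

Each devoted letter is therefore emitted at most $m_u$ times in expectation before the escape. By Markov's inequality, with probability at least $1/2$ the escape comes after at most $2m_u^2$ letters. To complete the prescribed word from there, the trace must emit the cube of a particular rotation of $u$, and it does so with probability at most $1/2$. So it fails with probability at least $1/4$. □

### 3.4 A Logarithmic Approximation in Polynomial Time

**Theorem 3:** There is a deterministic polynomial-time algorithm which, given any positive sample of size $n$, finds an expression whose cost is $O(\log n)$ times the minimum.

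**Proof:** We first construct an expression $G(S)$. Apply Theorem 1 with $\kappa=1$; the dictionary has size $O(n)$. Append every $u\in\mathcal C$ to $X$. Cut each part taken from $u^\infty$ into a power of $u$ and at most two substrings of $u$.

Let $R_u$ be the total length of these powers of $u$, and put $h_u=|u|+\lceil R_u^{1/3}\rceil$. For $\mathcal C=\{u_1,\dots,u_k\}$, define
$$G(S)=\big(\operatorname{Sub}(X)\vee\operatorname{Pow}(u_1,h_{u_1})\vee\dots\vee\operatorname{Pow}(u_k,h_{u_k})\big)^*,$$
with the unions bracketed as a balanced tree.

Let $E$ be a most likely expression, let $L$ be its loss, and put $Q=|E|+L+t$. By Lemma 1 with $\lambda=2$ and Theorem 1, the dictionary size and the number of parts are both $O(Q)$.

Generate each part by one pass through the outer star. Lemmas 4 and 5, with $R_u/h_u^2\le R_u^{1/3}$, give
$$\operatorname{cost}(G(S))=O\Big(Q\log n+\sum_uR_u^{1/3}\Big).\tag{5}$$

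To bound the sum, apply Lemma 6 to $E$. A power of $u$ of length $r$ contains $\lfloor r/N_u\rfloor$ disjoint intervals of length $N_u$. Conditional on the letters before it, $E$ emits each such interval correctly with probability at most $3/4$. So the sample contains at most $L/\log(4/3)\le3L$ of these intervals. Adding one for each power gives $\sum_uR_u/N_u=O(Q)$. Now
$$R_u^{1/3}=(R_u/N_u)^{1/3}\big(\sqrt{N_u}\big)^{2/3}\le\frac{R_u}{N_u}+\sqrt{N_u}\le\frac{R_u}{N_u}+2m_u+2|u|.$$
Summing over $u$ and using (5), we obtain
$$\operatorname{cost}(G(S))=O\big((|E|+L+t)\log n\big).\tag{6}$$
The argument did not use the optimality of $E$, so (6) holds for any sample and any expression. If $L\ge t/2$, we are done.

For the other case we form a second candidate. Let $s$ be a most frequent string of $S$, and let $S'$ consist of the $t'$ strings different from $s$. Put
$$G'=(s\vee(s\vee\cdots(s\vee G(S'))\cdots)),$$
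with $\lceil\log n\rceil$ copies of $s$. If $t'=0$, put $G'=s$. The algorithm returns the cheaper of $G(S)$ and $G'$.

Suppose $L<t/2$. At most $L$ sample strings have probability at most $1/2$ under $E$. The others are all equal and form a majority, so they equal $s$. Thus $t'\le L$, and $|s|<2(|E|+1)$ by Remark 1.

Under $G'$, all copies of $s$ together lose at most $-t\log(1-1/n)\le2$ bits. Each other string loses at most $\lceil\log n\rceil$ bits more than under $G(S')$. Applying (6) to $S'$ gives $\operatorname{cost}(G')=O((|E|+L)\log n)$. □

**Corollary 3.1:** Suppose no sample string contains $u^k$ with $u$ nonempty and $k>\log^3n$. Then the expression found has cost $O((m+L)\log n)$ for every $m$-state machine of loss $L$.

**Proof:** Take $Q=m+L+t$. Lemma 6 was the only step requiring the competitor to be an expression. If there are $p_u$ powers of $u$, we now have $R_u\le p_u|u|\log^3n$. So $R_u^{1/3}\le(p_u+|u|)\log n$, and the sum in (5) is $O(Q\log n)$. □

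**Discussion**

Angluin [1976, Section 1.2] also asked how the system of description affects inference. For an exact description of a language, an expression may have to be exponentially larger than an automaton. Corollary 3.1 shows that, as explanations of a positive sample without high powers, expressions lose only a logarithmic factor.

Some condition on powers is necessary. On the single string $0^{n-1}$, a one-state machine has loss $O(\log n)$, while Lemma 6 shows that every expression costs $\Omega(n^{1/3})$.

## CHAPTER 4. Two Problems Which are NP-hard

Both reductions put a long word in the middle of the sample strings. An expression must then pay for each copy of that word, and can carry information past it only through the choice of copy.

### 4.1 Most Likely Expressions from Positive Data

**Theorem 4:** For each fixed $\epsilon>0$, it is NP-hard to find, for a positive sample of size $n$, an expression whose cost exceeds the minimum by at most $n^{1-\epsilon}$. In particular, finding a most likely expression from positive data is NP-hard.

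The exponent is best possible, since $((0\vee1))^*$ always costs $O(n)$.

**Proof:** We reduce VERTEX COVER [Karp, 1972]. Let a graph $(V,\mathcal E)$ and a bound $b\le|V|$ be given. Put $k=|V|+4|\mathcal E|+b$; we may assume that $k$ is large.

**A set system.** The following construction is that of Jiang and Ravikumar [1993]. There are *columns* $x_v,y_v$ for each vertex $v$, and $e_1,\dots,e_4$ for each edge $e$. A *row* is a set of columns. Vertex $v$ has the row $\{x_v,y_v\}$. Edge $e=uv$ has five rows, in this order:
$$\{x_u,e_1,e_2\},\quad\{x_v,e_2,e_3\},\quad\{y_u,e_3,e_4\},\quad\{y_v,e_4,e_1\},\quad\{e_1,e_2,e_3,e_4\}.$$

**Claim 1:** If every row is a union of members of a family of at most $k$ sets, then there is a vertex cover of size at most $b$.

Discard members that are empty or lie in no row. A member containing some $e_i$ belongs to the edge $e$. Any other member lies in one $\{x_v,y_v\}$ and belongs to $v$.

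Each vertex has at least one member. Each edge has at least four: for $i=1,\dots,4$, take a member containing $e_i$ and lying in the $i$-th row, and observe that these are distinct.

Let $C$ be the set of vertices with two or more members. The only member of a vertex $v\notin C$ is $\{x_v,y_v\}$. If neither end of $e$ is in $C$, then each of its first four rows needs a member belonging to $e$ that contains the row's vertex column, and the fifth row needs another. Counting members, $|C|$ plus the number of edges missed by $C$ is at most $b$. Adding one end of each missed edge proves Claim 1.

**The sample.** Let $\ell=k^7$ and $T=600k^3\ell$. Let $B$ and $D$ be the least powers of two that are at least $4000k^5$ and $k^{23/\epsilon}$, respectively.

Give vertex rows weight $B$, vertex columns weight 2, and all other rows and columns weight 1. For a *cell* $(r,c)$, meaning $c\in r$, let $A(r,c)=w(r)w(c)$ be the product of the weights. Let $\Sigma$ be the sum of $A$ over all cells. Let $N=O(k^6)$ be the least power of two that is at least $2\Sigma$.

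Put $h=\lceil\log(D\ell)\rceil$. From a de Bruijn sequence take words $W_1,\dots,W_D$ of length $\ell+h-1$ whose $D\ell$ substrings of length $h$, called *windows*, are all distinct. Let $\langle j\rangle$, $\langle r\rangle$, $\langle c\rangle$ be fixed-length binary codes of length $O(\log k)$.

For each $j$ and each cell $(r,c)$, the sample contains $T\,A(r,c)$ copies of
$$\langle j\rangle\langle r\rangle W_j\langle c\rangle.$$
It also contains $TD(N-\Sigma)$ copies of the null string. Thus $t=TDN$ and $n=O(Dk^{23})$.

Let $Ta_s$ be the number of copies of the string $s$. For an expression $E$, put $p_s=DN\cdot P(s\mid E)$. Both $a_s$ and $p_s$ sum to $DN$ over all strings. Hence
$$\operatorname{loss}(E)=H+\frac T{\ln2}\sum_sd(a_s,p_s),\qquad d(a,p)=a\ln\frac ap-a+p,\tag{7}$$
where $H=T\sum_s a_s\log(DN/a_s)$ does not depend on $E$. We use three elementary facts:

- $0\le d(a,p)\le(a-p)^2/p$;
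- $d(0,p)=p$;
- $d(a,p)\ge a/6$ if $p\notin[a/2,2a]$.

**Claim 2:** If there is a vertex cover of size $b$, then some expression costs at most $H+D\ell(3k+\frac12)$.

Assign each edge to one of its ends in the cover. Partition the cells into $k$ rectangles, each with a *mass*, as follows.

1. A vertex outside the cover contributes its row, with mass $4B$.
2. A vertex $v$ in the cover contributes the column $x_v$, restricted to the row of $v$ and the rows of edges assigned to $v$. It contributes $y_v$ likewise. Each is given mass $2B$.
3. An edge $uv$ assigned to $u$ contributes its second row, its fourth row, the columns $e_1,e_2$ of its first and fifth rows, and the columns $e_3,e_4$ of its third and fifth rows. Each has mass 4. The case of $v$ is symmetric.

For each $j$ and each rectangle, form an expression $\langle j\rangle\,R\,W_j\,C$. Here $R$ and $C$ are unions that choose a row code and a column code of the rectangle in proportion to their weights. In case 2 we make an exception: $R$ gives each edge row probability $1/B$, and gives the remainder to the vertex row. All these probabilities are multiples of $1/B$, so length $O(B\log k)$ suffices for $R$ and $C$.

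Combine these $Dk$ expressions in a tree of unions that chooses each with probability equal to its mass divided by $DN$. These probabilities are powers of $1/2$ with sum below 1. So one leaf suffices for each, and the tree can be completed with fewer than $DN$ leaves $\Lambda$. The total length is $D(k\ell+O(k^6\log k))$.

We have $p_s=a_s$ with two exceptions. If $q_v$ edges are assigned to $v$, then the two cells in the row of $v$ receive $2B-2q_v$ instead of $2B$. The null string receives the excess, $4|\mathcal E|D$. Hence
$$\sum_sd(a_s,p_s)\le\frac DB\Big(8\sum_vq_v^2+16|\mathcal E|^2\Big)\le\frac{3Dk^2}{2B}.$$
By (7) the loss is at most $H+D\ell/3$. For large $k$ this proves Claim 2.

**Claim 3:** If there is no vertex cover of size at most $b$, then every expression costs at least $H+D\ell(3k+\frac32)$.

Consider the machine of an expression $E$, with $m\le|E|+1$ states. In each $W_j$, choose the window $\omega_j$ minimizing $\sigma_j=\sum_q\beta_q(\omega_j)$. For a fixed state, the values of $\beta_q$ on all the windows sum to at most 1. Therefore $\ell\sum_j\sigma_j\le m$.

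Let $\Delta_j$ be the sum of $d(a_s,p_s)$ over all strings beginning with $\langle j\rangle$. By (7),
$$\operatorname{cost}(E)\ge H+\sum_j(3\ell\sigma_j+T\Delta_j).$$
If the claimed bound fails, then some $j$ has $\sigma_j<k+\frac12$ and $\Delta_j<\delta$, where $\delta=1/(100k^2)$. Fix this $j$.

For any row $r$ and column $c$, write $p(r,c)$ for $p_s$ at $s=\langle j\rangle\langle r\rangle W_j\langle c\rangle$. The facts about $d$ give
$$\tfrac12A(r,c)\le p(r,c)\le2A(r,c)\ \text{ if }c\in r,\qquad p(r,c)<\delta\ \text{ otherwise.}\tag{8}$$

Write $W_j=W'W''$, where $W''$ begins with $\omega_j$. Put
$$\xi_q(r)=DN\,\big(eM_{\langle j\rangle\langle r\rangle W'}\big)_q,\qquad\eta_q(c)=\big(M_{W''\langle c\rangle}f\big)_q\le1.$$
Then $p(r,c)=\sum_q\xi_q(r)\eta_q(c)$.

Call $q$ *reliable* if $\beta_q(\omega_j)\ge1-1/(2k+2)$. Since $\sigma_j<k+\frac12$, at most $k$ states are reliable. A trace that emits $\langle j\rangle\langle r\rangle W'$ and then fails to emit $\omega_j$ produces a string outside the sample. So the sum of $\xi_q(r)$ over unreliable states is at most $(2k+2)\delta\le\frac14$.

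By (8), every cell $(r,c)$ therefore has a reliable state with $\xi_q(r)\eta_q(c)\ge A(r,c)/(4k)$. Say that this state *serves* the cell. If $q$ serves both $(r,c)$ and $(r',c')$, then
$$p(r,c')\,p(r',c)\ge\xi_q(r)\eta_q(c')\,\xi_q(r')\eta_q(c)\ge\frac{w(r)w(r')}{16k^2}.$$
By (8), $p(r',c)\le4w(r')$. Hence $p(r,c')\ge1/(64k^2)>\delta$, and so $c'\in r$.

For each reliable state, take the set of columns in which it serves a cell. We have shown that this set lies in every row in which the state serves a cell. Thus every row is a union of some of these at most $k$ sets. Claim 1 now gives a vertex cover of size at most $b$, a contradiction. This proves Claim 3.

The bounds of Claims 2 and 3 differ by $D\ell$, while $n^{1-\epsilon}=O(D^{1-\epsilon}k^{23})=O(D)$. The sample can be written down in polynomial time, so Theorem 4 follows. □

### 4.2 The Effect of Negative Examples

Now let the input also contain negative strings, which count toward $n$. An expression is *compatible* if it generates none of them. Its cost is computed from the positive strings, as in Angluin [1976].

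**Theorem 5:** For each fixed $0<\epsilon<1/4$, it is NP-hard to find a compatible expression whose cost is at most $n^{1/4-\epsilon}$ times the least cost of a compatible expression.

**Proof:** Zuckerman [2007] proved that, for each $\epsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ of a $v$-vertex graph within a factor $v^{1-\epsilon}$. We adapt the familiar encoding of coloring as a consistency problem.

Let $W$ be a concatenation of $v^2$ distinct *blocks* of length $\lceil2\log v\rceil$. For each vertex $p$, take $v$ positive copies of $\langle p\rangle W\langle p\rangle$. For adjacent $p,p'$, make $\langle p\rangle W\langle p'\rangle$ negative. Then $n=O(v^4\log v)$.

Given an optimal coloring, form $RWR$ for each color, where $R$ is a balanced union of the codes of the vertices of that color. A balanced union of these expressions is compatible and costs $O(\chi v^2\log v)$.

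Conversely, consider the machine of a compatible expression of finite cost. Call a block $\omega$ *good for $p$* if some path generating $\langle p\rangle W\langle p\rangle$ is, just before that block, in a state $q$ with $\beta_q(\omega)>1/2$. If $i$ blocks are not good for $p$, then this string has probability at most $2^{-i}$.

Suppose at least $v^2/2$ blocks fail to be good for some vertex. Then the loss is at least $v^3/2\ge\chi v^2/2$.

Otherwise, at least $v^2/2$ blocks are good for every vertex. At such a block, color each vertex by its state $q$. Adjacent vertices receive different colors, since otherwise their paths could be spliced to generate a negative string. So the block uses at least $\chi$ states. No state has $\beta_q>1/2$ for two blocks, and hence there are at least $\chi v^2/2$ states.

The least cost thus lies between $\chi v^2/2$ and $O(\chi v^2\log v)$. An approximation within $n^{1/4-\epsilon}$ would determine $\chi$ within a factor $O(v^{1-3\epsilon})$. □

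## CHAPTER 5. Summary

In Angluin's model, finding a most likely expression from positive data is NP-hard. Her suggestion that positive data might admit efficient constructive methods is nevertheless borne out. An expression of cost $O(\log n)$ times the minimum can be assembled in polynomial time from frequent substrings of the sample. With negative examples, no polynomial-time algorithm achieves a factor $n^{1/4-\epsilon}$ unless $P=NP$.

The algorithm rests on two facts. Every machine, however ambiguous, gives the sample a chart whose size is controlled by the number of states and the loss. And a greedy procedure comes within a constant factor of every chart at once.

Our ratios concern the cost, which is the logarithm of the reciprocal probability. Theorem 4 rules out a comparable ratio for the probability itself, unless $P=NP$. It does not rule out a constant ratio for the cost, and we do not know whether one is attainable.
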